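# Sharp Screening and Exact Support Recovery by Multiple Grouping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Grouping (MuG) screens the $p$ variables of a $k$-sparse linear model by running the group Lasso on $K$ partitions of the variables and intersecting the results. Its known guarantee assumes a monotone solution path, needs coefficients of order $\sigma\sqrt{k\log p/n}$, and bounds the output size only by the sample size $n$. For Gaussian designs, we remove the monotonicity assumption and replace $\sqrt k$ by an $\ell_1$ norm of the precision matrix. For independent columns, we find the exact exponent of the number of false positives and the exact signal threshold for screening. Groups of bounded size leave $n^{1-o(1)}$ false positives, whereas groups whose size exceeds an explicit multiple of $\log p$ leave none. MuG therefore recovers the support exactly without knowing or estimating $\sigma$ or $k$, and it can do so arbitrarily close to the information-theoretic limit.

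**Index Terms.** Screening, Group Lasso, Multiple Grouping, Support Recovery, Phase Transitions

## I. Introduction

Suppose that we observe a matrix $X\in\mathbb R^{n\times p}$, with $p>n$, and a response

$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I),\quad\sigma>0.\tag{1}$$

The vector $\beta^*$ has an unknown support $S^*\subseteq V=\{1,\dots,p\}$ of size $k\ge1$, and its smallest non-zero magnitude is $\beta_{\min}$. A screening algorithm should return a set $\overline S\supseteq S^*$ with few false positives.

Vats [1] proposed Multiple Grouping for this task. It intersects the output of the Lasso with $K$ outputs of the group Lasso [2], computed on different partitions of $V$ into groups of size at most $m$. Theorem 1 of [1] states that

$$|\overline S|\le n,\qquad P(S^*\subseteq\overline S)\ge1-c(K+1)m^2/p^2.\tag{2}$$

Its assumptions are (A1) normalized columns, (A2) restricted strong convexity, (A3) $\beta_{\min}\gtrsim\sigma\sqrt{k(m+\log p)/n}$, and (A4) that no variable leaves the solution as the penalty decreases.

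Assumption (A4) can fail even for the Lasso [3]. Moreover, the size bound in (2) already holds after the Lasso step, so it does not show that grouping removes any variable. Whether MuG can recover $S^*$ exactly was left open in [1, Sec. VI].

### A. Main Contributions

**Screening Without Monotonicity:** For correlated Gaussian designs, Theorem 1 dispenses with (A4) and allows $K$ to be any power of $p$. It replaces $\sqrt k$ in (A3) by a factor that is bounded for both synthetic designs considered in [1].

**Sharp Asymptotics:** For independent columns, Theorem 2 shows that each step of MuG acts as block thresholding of a single Gaussian vector. Theorem 3 then gives the number of false positives and the critical signal strength, with matching upper and lower bounds.

**Exact Recovery:** Let $n=p^{\alpha}$ and $m=\mu\log p$, and let $K$ grow slowly. All false positives disappear once $\mu\log(1+2/\mu)>2\alpha$, and this boundary is sharp. Suitable $m$ and $K$, chosen from the dimensions alone, come arbitrarily close to the best trade-off between false positives and signal strength available to any algorithm.

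### B. Related Work

We know of no later analysis of MuG. The closest results concern basis pursuit, the endpoint of the Lasso path. Its Euclidean error is $O(\sigma)$ [4], [5], and is of exact order $\sigma/\sqrt{\log(p/n)}$ for isotropic Gaussian designs [6]. These bounds imply screening only for coefficients of the same size.

Saligrama and Zhao [7] show that basis pursuit retains the support at the optimal order of signal strength when the design has i.i.d. entries. They remove false positives by thresholding a regression on fresh observations. Theorem 1 extends their retention result to groups, correlated columns, and penalties chosen from the data. Theorem 3 supplies the exact constant and needs no second stage.

Leave-one-out arguments, and the precision matrix norm that we use, appear in [8], [9] for the Lasso with a conventional penalty. Our deletion of a group is also related to the primal–dual witness of [10]. Our bound on the dual feasible set is a version of the quotient property in [4], and Lemma 4 is related to the localization steps in [5], [6].

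Power-law phase diagrams for variable selection appear in [11]. The limit $\sigma(\sqrt{2\log p}+\sqrt{2\log k})/\sqrt n$ for exact recovery is known, and thresholding methods attain it [12], [13]. What is new here is that MuG approaches it, although MuG applies no threshold and every fit it uses grossly overselects.

### C. Paper Organization

- Section II specifies the algorithm.
- Section III gives the screening guarantee.
- Section IV gives the sharp results and their optimality.
- Sections V and VI discuss extensions and conclude.
- The appendices contain the proofs.

## II. MuG Using Group Lasso

Write $\|\cdot\|$ for the Euclidean norm. Given a partition $\mathcal G$ of $V$ into $d=p/m$ groups of size $m$, let

$$\widehat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda N(b),\qquad N(b)=\sum_{G\in\mathcal G}\|b_G\|,\quad\lambda>0.\tag{3}$$

If $m$ does not divide $p$, first append fewer than $m$ independent standard Gaussian columns to $X$. A group is *active* if $\widehat\beta_G\ne0$. We call a solution *saturated* if at least $n/m$ groups are active.

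> **Algorithm 1 (MuG).** Let $\mathcal G^0$ consist of singletons, so that $m=1$ in step $0$. Let $\mathcal G^1,\dots,\mathcal G^K$ have groups of size $m$. For each $i$, take any saturated solution, and let $\widehat S^i$ be the union of its active groups. Return $\overline S=\bigcap_{i=0}^K\widehat S^i$.

The penalties may depend on the data in any way. In particular, our results cover the tuning-free rule of [1, Algorithm 2], which selects $n$ groups or, failing that, as many as possible. Indeed, for our designs, almost surely $X$ has rank $n$ and $y$ is not spanned by any $n-1$ columns. The residual in (3) tends to zero with $\lambda$. For small $\lambda$, the solution therefore has at least $n$ non-zero entries and is saturated.

The Lasso solution is almost surely unique and has at most $n$ non-zero entries [14]. Hence $|\overline S|\le n$.

## III. High-Dimensional Consistency

Let $\delta\in(0,1)$, let $\Sigma$ be the covariance of a row of $X$, and put

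$$\ell=m+\log\frac{ep}{n},\qquad L=\log\frac{k(K+1)}{\delta},\qquad\rho=\max_{j\in S^*}\|\Sigma^{-1}e_j\|_1.$$

We use three conditions.

- **(B1)** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. The design, the noise and the collection of groupings are independent.
- **(B2)** $p\ge2n$ and $n\ge C_0(k\ell+L)$.
- **(B3)** $\beta_{\min}>C_0\,\sigma\,(\rho\sqrt\ell+\sqrt L)/\sqrt n$.

**Theorem 1 (Screening).** *There is a constant $C_0$, depending only on $\Lambda$, such that (B1)–(B3) imply $P(S^*\subseteq\overline S)\ge1-\delta$.*

*Proof:* Given in Appendix B.

**Remark 1 (Assumption (B3)).** When $K$ and $1/\delta$ are any fixed powers of $p$, it suffices that $\beta_{\min}\gtrsim\rho\sigma\sqrt{(m+\log p)/n}$. The independent design of [1] has $\rho=1$, and its Toeplitz design has $\rho\le7/3$. In both cases we gain a factor of order $\sqrt k$ over (A3).

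**Remark 2 (Assumption (B1)).** Unlike (2), Theorem 1 concerns random designs, and it cannot extend to all designs obeying (A1)–(A3). To see this, take a Gaussian matrix, multiply its last row by $\epsilon$, and normalize the columns. The other rows preserve (A2).

Now divide the last equation of $Xb=y$ by $\epsilon$. As $\epsilon\to0$, the matrix converges and the direction of the right side tends to $\pm e_n$. The limiting basis pursuit problem is almost surely non-degenerate. The Lasso path thus eventually ends on a fixed set of $n$ indices that does not depend on $\beta^*$, and $S^*$ may lie outside this set.

## IV. False Positives and Exact Recovery

We now assume (B1) with $\Sigma=I$, and let $p\to\infty$ with

$$n=p^{\alpha+o(1)},\quad k=p^{\kappa+o(1)},\quad k\log p=o(n),\quad \frac m{\log p}\to\mu,\tag{4}$$

where $0\le\kappa\le\alpha<1$ and $0\le\mu<\infty$. For $\mu>0$, define

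$$J(v)=\tfrac12\big(v-\mu-\mu\log(v/\mu)\big).$$

Let $v_+>\mu$ solve $J(v_+)=1-\alpha$. For $x\ge0$, let $v_-(x)\in(0,\mu]$ solve $J(v_-(x))=x$. For $\mu=0$, set $v_+=2(1-\alpha)$ and $v_-\equiv0$. Finally, put

$$t=\sqrt{v_+\log p},\qquad\gamma(x)=\tfrac12\big(v_+-v_-(x)\big).$$

The function $\gamma$ is continuous and non-decreasing, with $\gamma(0)\ge1-\alpha$ and $\gamma(\infty)=v_+/2$.

### A. The Selected Groups

Consider the unobserved vector

$$\xi=\frac{\sqrt n}{\sigma}\beta^*+\frac{X^Tw}{\|w\|}\sim\mathcal N\Big(\frac{\sqrt n}{\sigma}\beta^*,I\Big).$$

It is the same for every grouping.

**Theorem 2 (Block Thresholding).** *Fix $\eta\in(0,1)$ and $A>0$. Under (4), for all large $p$ and each fixed grouping, the following hold with probability at least $1-p^{-A}$.*

1. *Every group with $\|\xi_G\|\le(1-\eta)t$ is inactive in every solution of (3), for every $\lambda>0$.*
2. *Every group with $\|\xi_G\|\ge(1+\eta)t$ is active in every saturated solution.*

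*Proof:* Given in Appendix C.

### B. The Output of MuG

**Theorem 3 (Sharp Performance).** *Assume (4). Let $\mathcal G^1,\dots,\mathcal G^K$ be independent and uniformly random, where $K\to\infty$ and $K=p^{\nu+o(1)}$ for some $\nu\ge0$. Define $r^*$ by*

$$\sqrt{r^*}=\max_{0\le x\le\kappa}\Big\{\sqrt{\kappa-x}+\sqrt{\gamma(\nu+x)}\Big\}.\tag{5}$$

*(a) If $\gamma(\nu)<1$, then $|\overline S\setminus S^*|=p^{1-\gamma(\nu)+o_P(1)}$. If $\gamma(\nu)>1$, then $P(\overline S\subseteq S^*)\to1$.*

*(b) If $\beta_{\min}\ge\sigma\sqrt{2r\log p/n}$ for a fixed $r>r^*$, then $P(S^*\subseteq\overline S)\to1$.*

*(c) If all non-zero coefficients have magnitude $\sigma\sqrt{2r\log p/n}$ for a fixed $0<r<r^*$, then $P(S^*\subseteq\overline S)\to0$.*

*In particular, $P(\overline S=S^*)\to1$ when $\gamma(\nu)>1$ and the condition in (b) holds.*

*Proof:* Given in Appendix D.

**Remark 3 (Choosing $m$ and $K$).** Bounded groups give $\gamma\equiv1-\alpha$. For $\alpha>0$, they therefore leave $n^{1-o(1)}$ false positives for every polynomial $K$. For $\mu>0$,

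$$\gamma(0)>1\iff J(\mu+2)<1-\alpha\iff\mu\log(1+2/\mu)>2\alpha.$$

This yields a rule with no free constant. Take $K=\lceil\log p\rceil$ and the least $m$ with $(1+2\log p/m)^m\ge np$. Then $\mu\log(1+2/\mu)=1+\alpha$, and MuG recovers $S^*$ whenever $\beta_{\min}\ge C_\alpha\sigma\sqrt{\log p/n}$.

### C. Optimality

**Corollary 1.** *Fix $\gamma_0\in[1-\alpha,1]$ and $\epsilon>0$. There are $\mu$ and $\nu$, depending only on $(\alpha,\gamma_0,\epsilon)$, such that $\gamma(\nu)>\gamma_0$ and $\sqrt{r^*}\le\sqrt\kappa+\sqrt{\gamma_0}+\epsilon$ for every $\kappa$. For $\kappa=0$, one can take $\nu=0$.*

*Proof:* Both $v_+/2$ and $\gamma(0)$ range continuously from $1-\alpha$ to infinity as $\mu$ grows. Choose $\mu$ with $\sqrt{v_+/2}=\sqrt{\gamma_0}+\epsilon$, then choose $\nu$ large, and use $\gamma\le v_+/2$ in (5). For $\kappa=\nu=0$, choose $\mu$ with $\sqrt{\gamma(0)}=\sqrt{\gamma_0}+\epsilon$ instead. ∎

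With these choices, MuG has fewer than $p^{1-\gamma_0}$ false positives, and none if $\gamma_0=1$. The next statement shows that the signal requirement cannot be lowered. It is a version of the known limits in [11], [12], included to give a converse for the same model and criterion.

**Proposition 1.** *Assume (4). Let $\gamma_0\in(0,1]$, $0\le F\le p^{1-\gamma_0+o(1)}$ and $0<\sqrt r<\sqrt\kappa+\sqrt{\gamma_0}$. Let $S^*$ be a uniformly random $k$-set whose coefficients all equal $\sigma\sqrt{2r\log p/n}$. Then every estimator $T$ satisfies $P(S^*\subseteq T,\ |T\setminus S^*|\le F)\to0$.*

*Proof:* Given in Appendix E.

## V. Extensions and Future Research

**Adaptive Groupings:** The adaptive rule of [1] puts the current survivors in different groups. With groups of size $m$, it is a uniform grouping conditioned on an event of probability at least $1-mn^2/(2p)$. If $p\ge mn^2$, this conditioning at most doubles the failure probability of each step, so Theorem 1 holds with $2\delta$. If $Kmn^2=o(p)$, the two rules can be coupled to agree with probability tending to one, so Theorem 3 holds too. We have no such result for smaller $p$.

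**Other Designs:** The sharp results are proved only for independent Gaussian columns. Counting false positives under correlation remains open.

## VI. Summary

On Gaussian designs, MuG screens consistently without any assumption on the shape of the solution path. For independent columns, its performance is governed by the explicit quantities $\gamma(\nu)$ and $r^*$. Groups of logarithmic size turn it into an exact recovery method whose signal requirement can be brought arbitrarily close to the optimum.

## Appendix A: Preliminary Lemmas

Rescaling $y$ only reparametrizes the path, so we take $\sigma=1$ in all proofs. Fix a grouping, and put $\bar w=w/\|w\|$ and $\zeta=X^T\bar w\sim\mathcal N(0,\Sigma)$. In Appendices A and B, the constants $c,C$ depend only on $\Lambda$.

The dual vector $u=u(\lambda)=(y-X\widehat\beta)/\lambda$ is the projection of $y/\lambda$ onto $D=\{v:\max_G\|X_G^Tv\|\le1\}$. It satisfies

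$$\|X_G^Tu\|\le1,\qquad\langle X_G^Tu,\widehat\beta_G\rangle=\|\widehat\beta_G\|.\tag{6}$$

Let $u^G(\lambda)$ be the dual vector when the columns in $G$ are deleted and $y$ is unchanged.

**Lemma 1.** *If $G$ is inactive, then $u=u^G$. If $\|X_G^Tu^G\|<1$, then $G$ is inactive.*

*Proof:* If $\widehat\beta_G=0$, the other coordinates solve the reduced problem with the same residual. If $\|X_G^Tu^G\|<1$, then $u^G$ is a projection onto a superset of $D$ and lies in $D$. Thus $u=u^G$, and (6) forces $\widehat\beta_G=0$. ∎

The next lemma takes the place of (A4).

**Lemma 2.** *Fix $y$ and a closed convex set. Let $T$ be any collection of projections of points $y/\lambda$, $\lambda>0$, onto this set. Let $Q$ be an orthogonal projection, and suppose $\|v\|\le R$ and $\|Qv\|\le R'$ on $T$. For $g\sim\mathcal N(0,I_n)$ and $x>0$,*

$$P\Big(\sup_{v\in T}|\langle g,Qv\rangle|>R+xR'\Big)\le2e^{-x^2/2}.$$

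*Proof:* Let $v_1,v_2$ correspond to $\lambda_1<\lambda_2$. Adding the projection inequalities $\langle y-\lambda_1v_1,v_2-v_1\rangle\le0$ and $\langle y-\lambda_2v_2,v_1-v_2\rangle\le0$ gives

$$\|v_1-v_2\|^2\le\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}\big(\|v_1\|^2-\|v_2\|^2\big).$$

The increments of $\langle g,Qv\rangle$ are thus dominated by those of a Brownian motion evaluated at time $\|v\|^2$. By the Sudakov–Fernique inequality [15], $E\sup_T\langle g,Qv\rangle\le R\sqrt{2/\pi}$. Gaussian concentration and symmetry finish the proof. ∎

For $1\le s\le d$, let $\|z\|_{(s)}$ be the Euclidean norm of the $s$ largest groups of $z$. Every other group has norm at most $\|z\|_{(s)}/\sqrt s$, so

$$\langle z,b\rangle\le s^{-1/2}\|z\|_{(s)}\big(N(b)+\sqrt s\|b\|\big).\tag{7}$$

Put $t_s=E\|\zeta\|_{(s)}/\sqrt s$, which is non-increasing in $s$, and $C_1=8\sqrt\Lambda$.

**Lemma 3.**

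*(a) $c\le t_s^2/(m+\log(ed/s))\le C$. In the setting of Section IV, $t_s/t\to1$ whenever $s=p^{\alpha+o(1)}$.*

*(b) With probability at least $1-2e^{-n/2}$, all unit vectors $v$ satisfy $\big|\|X^Tv\|_{(s)}-\sqrt s\,t_s\big|\le2\sqrt{\Lambda n}$.*

*(c) For $h>0$, $P(\|\zeta\|_{(s)}>(1+h)\sqrt s\,t_s)\le\exp(-h^2st_s^2/(2\Lambda))$.*

*(d) If $C_1t_s\sqrt{s/n}\le1$, then with probability at least $1-e^{-n/32}$, all $b$ satisfy $\sqrt n\|b\|\le C_1(\|Xb\|+t_sN(b))$.*

*Proof:* (a) Adding an independent centered Gaussian vector cannot decrease an expected norm. Hence $t_s$ is within a factor $\sqrt\Lambda$ of its value for $\Sigma=I$, and we may assume $\Sigma=I$. For $0<\theta<1$, convexity gives

$$e^{\theta t_s^2/2}\le\frac1s\sum_GEe^{\theta\|\zeta_G\|^2/2}=\frac ds(1-\theta)^{-m/2}.$$

Take $\theta=1/2$ for the first upper bound. For the asymptotic one, take $\theta=1-\mu/v_+$, or let $\theta\uparrow1$ if $\mu=0$.

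Forming $s$ disjoint batches of groups shows that $t_s$ is at least the expected maximum of $\lfloor d/s\rfloor$ independent $\chi_m$ variables. This is at least $c\sqrt{m+\log(ed/s)}$. For fixed $v<v_+$, we also have $P(\chi_m^2>v\log p)\ge p^{\alpha-1+c'}$ for some $c'>0$ and all large $p$. This follows from Cramér's theorem if $\mu>0$, and from the normal tail if $\mu=0$. The maximum then exceeds $\sqrt{v\log p}$ with probability tending to one.

Part (c) is Gaussian concentration. For (b) and (d), write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. We use Gordon's inequalities [15], [16] in the following form. Let $T$ be a compact subset of the centered ball of radius $R$, with Gaussian width $\omega=E\sup_{b\in T}\langle g,b\rangle$.

- With probability at least $1-2e^{-x^2/2}$, all unit $v$ satisfy $|\sup_{b\in T}\langle v,Zb\rangle-\omega|\le R(\sqrt n+x)$.
- If $T$ lies on the unit sphere, then $\min_T\|Zb\|\ge\sqrt{n/2}-\omega-x$ with probability at least $1-e^{-x^2/2}$.

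For (b), apply the first statement with $x=\sqrt n$ to the image under $\Sigma^{1/2}$ of the dual ball of $\|\cdot\|_{(s)}$.

Part (d) is trivial outside the cone $\{C_1t_sN(b)\le\sqrt n\|b\|\}$. By (7), the unit vectors $\Sigma^{1/2}b$ with $b$ in this cone have width at most $\sqrt n/4$. The second statement with $x=\sqrt n/4$ gives $\|Xb\|\ge\sqrt n\|b\|/(5\sqrt\Lambda)$ on the cone. ∎

**Lemma 4.** *Let $s\ge k$, $\tau\ge t_s$ and $\epsilon=C_1\tau\sqrt{s/n}\le1/2$. Suppose that $\|\zeta\|_{(s)}\le\tau\sqrt s$ and that the conclusion of Lemma 3(d) holds. Then, for all $\lambda>0$,*

$$\langle\bar w,\tau u\rangle\ge\min\{1,\tau\|u\|\}-6\epsilon.$$

*Proof:* Let $\Delta=\widehat\beta-\beta^*$, so that $w=X\Delta+\lambda u$. Put

$$M=\tau N(\Delta)+\lambda\|u\|,\qquad q=\tau\sqrt s\|\Delta\|,\qquad\theta=\min\{1,\tau\|u\|\}.$$

Lemma 3(d) gives $q\le\epsilon(\|w\|+M)$. By (7),

$$\|w\|=\langle\zeta,\Delta\rangle+\lambda\langle\bar w,u\rangle\le M+q.$$

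Hence $M\ge(1-2\epsilon)\|w\|$.

By (6), $\langle X_G^Tu,\Delta_G\rangle$ equals $\|\Delta_G\|$ if $\beta_G^*=0$. It is at least $-\|\Delta_G\|$ on the other groups, of which there are at most $s$. Therefore

$$\tau\langle w,u\rangle\ge\tau N(\Delta)-2q+\tau\lambda\|u\|^2\ge(\theta-2\epsilon)M-2\epsilon\|w\|.$$

If $\theta\ge2\epsilon$, the right side is at least $(\theta-6\epsilon)\|w\|$. Otherwise $\theta=\tau\|u\|$, and $\langle\bar w,\tau u\rangle\ge-\theta\ge\theta-4\epsilon$. ∎

## Appendix B: Proof of Theorem 1

Condition on the groupings and consider one of them. The Lasso step is the case $m=1$, for which (B2) and (B3) remain valid. For $B\ge1$, Lemma 3(a) implies

$$\frac{c\ell}{1+\log B}\le t_s^2\le C\ell(1+\log B)\quad\text{if}\quad\frac n{B\ell}\le s\le\min\Big\{d,\frac{Bn}m\Big\}.\tag{8}$$

The events used in Steps 1 and 2 fail with total probability at most $Ce^{-cn}$.

**Step 1: The dual vector is short.** Let $s_1=\lceil Bn/m\rceil$ for a large constant $B$. If $s_1\le d$, then $t_{s_1}^2\ge cm$ gives $\sqrt{s_1}t_{s_1}\ge4\sqrt{\Lambda n}$. By (6) and Lemma 3(b),

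$$\sqrt{s_1}\ge\|X^Tu\|_{(s_1)}\ge\tfrac12\sqrt{s_1}\,t_{s_1}\|u\|.$$

If $s_1>d$, then $p<Bn$ and $\ell\le Cm$. Since $p\ge2n$, the smallest singular value of $X$ is at least $c\sqrt p$ [15]. Thus $\sqrt d\ge\|X^Tu\|\ge c\sqrt p\|u\|$.

In both cases, $\|u(\lambda)\|\le R:=C/\sqrt\ell$ for all $\lambda$.

**Step 2: At saturation, it is aligned with the noise.** Let $s_2=\lceil n/m\rceil$. A saturated solution has $\|X^Tu\|_{(s_2)}=\sqrt{s_2}$, so Lemma 3(b) gives

$$1/\|u\|\le t_{s_2}+2\sqrt{\Lambda m}\le C_2t_{s_2}$$

for a constant $C_2\ge1$.

Take $s_0=\lceil n/(B'\ell)\rceil\le s_2$ and $\tau=2t_{s_0}$, where $B'\ge1$. Then $\tau\|u\|\ge1/C_2$. If $C_0\ge B'$, we have $k\le s_0\le2n/(B'\ell)$. By (8), the quantity $\epsilon$ in Lemma 4 satisfies $\epsilon^2\le C(1+\log B')/B'$.

Fix $B'$ so that $6\epsilon\le1/(2C_2)$. Lemmas 3(c), 3(d) and 4, together with $\|w\|\ge\sqrt n/2$, give

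$$\langle w,u\rangle\ge c\sqrt{n/\ell}\quad\text{for all saturated solutions.}\tag{9}$$

**Step 3: No true variable is lost.** Fix $j\in S^*$ and its group $G$. Define

$$g=X\Sigma^{-1}e_j-\beta_j^*w.$$

Its entries are i.i.d. centered Gaussians with standard deviation at most $\sqrt\Lambda+|\beta_j^*|$. They are uncorrelated with every column other than $X_j$, and $\operatorname{Cov}(g_i,y_i)=\beta_j^*-\beta_j^*=0$. So $g$ is independent of the whole path $u^G(\cdot)$.

Apply Lemma 2 with $Q=I$ to the points of that path with norm at most $R$. With probability at least $1-2e^{-x^2/2}$, all of them satisfy

$$|\langle g,u^G\rangle|\le(\sqrt\Lambda+|\beta_j^*|)R(1+x).$$

Suppose $G$ is inactive in a saturated solution. Then $u=u^G$ by Lemma 1. Since $\|X^Tu\|_\infty\le1$, (9) gives

$$c|\beta_j^*|\sqrt{n/\ell}\le|\langle\Sigma^{-1}e_j,X^Tu\rangle|+|\langle g,u\rangle|\le\rho+C(\sqrt\Lambda+|\beta_j^*|)\frac{1+x}{\sqrt\ell}.$$

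Take $x^2=2(L+\log4)$. By (B2), the multiple of $|\beta_j^*|$ on the right is at most half the left side. Thus $|\beta_j^*|\le C(\rho\sqrt\ell+1+x)/\sqrt n$. Since $\rho\ge1/\Lambda$, this contradicts (B3) for large $C_0$.

The failure probability for one grouping is at most $Ce^{-cn}+2ke^{-x^2/2}\le\delta/(K+1)$. Summing over the groupings proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Call an event *overwhelming* if its complement has probability $O(p^{-B})$ for every fixed $B$. All such bounds, and all $o(\cdot)$ terms below, are uniform in $\beta^*$, the grouping, $G$ and $\lambda$.

**Step 1: The dual path follows the noise.** Lemma 3(b) with $s=n$ gives $\|u\|\le1/(t_n-2)$.

Put $n_0=n/\log p\to\infty$ and $s=\max\{k,\lceil n_0/\log n_0\rceil\}$. Then $s\to\infty$, $s=p^{\alpha+o(1)}$ and $s\log p=o(n)$. Let $\tau=(1+s^{-1/4})t_s$, so that $\tau/t\to1$. By Lemma 3, the hypotheses of Lemma 4 hold on an overwhelming event, with $\epsilon\to0$.

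Hence there is a deterministic positive sequence $\epsilon_p\to0$ such that, on an overwhelming event, all $\lambda>0$ satisfy

$$t\|u\|\le1+\epsilon_p,\qquad t\langle\bar w,u\rangle\ge t\|u\|-\epsilon_p,\qquad t\|Qu\|\le\epsilon_p.\tag{10}$$

Here $Q$ projects onto $w^\perp$. The last bound follows from the first two after enlarging $\epsilon_p$.

**Step 2: Saturation fixes its length.** Let $s_2=\lceil n/m\rceil$. Then $s_2\to\infty$, $t_{s_2}/t\to1$ and $\sqrt n=O(\sqrt{s_2}\,t)$. Use (10), Lemma 3(b), and Lemma 3(c) with $h=s_2^{-1/4}$. On an overwhelming event, every saturated solution satisfies

$$\sqrt{s_2}=\|X^Tu\|_{(s_2)}\le\|u\|\,\|\zeta\|_{(s_2)}+\|X^TQu\|_{(s_2)}\le\sqrt{s_2}\,\big(t\|u\|+o(1)\big).$$

Thus $t\|u\|\ge1-o(1)$.

**Step 3: Deleting one group.** Fix $G$, and put $b=\|\beta_G^*\|$, $w'=w+X_G\beta_G^*$ and $\bar w'=w'/\|w'\|$. The reduced problem is an instance of (1) whose noise $w'$ is independent of its design $X_{G^c}$. By Step 1, (10) holds on an overwhelming event for $u^G$, $\bar w'$ and the projection $Q'$ onto $w'^\perp$.

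Gaussian regression gives

$$X_G=\frac{w'\beta_G^{*T}}{1+b^2}+\widetilde X.$$

The matrix $\widetilde X$ is independent of $(X_{G^c},w')$, and its rows are i.i.d. centered Gaussians with covariance at most $I$. Also $Q'X_G=Q'\widetilde X$.

Condition on $(X_{G^c},w')$ in the event just described. For each $a$ in a $1/2$-net of the unit sphere of $\mathbb R^m$, apply Lemma 2 to $\widetilde Xa$ with $R=2/t$, $R'=\epsilon_p/t$ and $x=t/\sqrt{\epsilon_p}$. The net can be chosen with at most $5^m$ points. Hence

$$\sup_\lambda\|X_G^TQ'u^G\|\le4/t+2\sqrt{\epsilon_p}$$

except with probability $2\cdot5^me^{-t^2/(2\epsilon_p)}$. Since $m=O(t^2)$, on an overwhelming event we have

$$X_G^Tu^G=\langle\bar w',u^G\rangle\,X_G^T\bar w'+o(1)\quad\text{for all }\lambda.\tag{11}$$

If $\|X_G^T\bar w'\|\le(1-\eta/2)t$, then (10) and (11) give $\|X_G^Tu^G\|<1$. By Lemma 1, $G$ is never active.

Suppose instead that $\|X_G^T\bar w'\|\ge(1+\eta/2)t$ and that $G$ is inactive in a saturated solution. Then $u^G=u$, so Step 2 and (10) give $t\langle\bar w',u^G\rangle\ge1-o(1)$. Now (11) gives $\|X_G^Tu\|>1$, contrary to (6).

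**Step 4: Returning to $\xi$.** On an overwhelming event,

$$\|w\|^2/n=1+o(1),\quad\|w'\|^2/n=(1+o(1))(1+b^2),\quad\|X_G^TX_G/n-I\|_{\rm op}=o(1).$$

Also $\max_G\|\zeta_G\|\le C_At$ with probability at least $1-p^{-A-1}$. In that case $\sqrt n\,b\le\|\xi_G\|+C_At$. From $X_G^Tw'=\|w\|\zeta_G+X_G^TX_G\beta_G^*$, we obtain

$$\|X_G^T\bar w'\|=\frac{(1+o(1))\|\xi_G\|+o(t)}{\sqrt{1+b^2}}.$$

If $\|\xi_G\|\le(1-\eta)t$, this is at most $(1-\eta/2)t$.

If $z=\|\xi_G\|\ge(1+\eta)t$, it is at least $(1-o(1))\,z/\sqrt{1+(1+C_A)^2z^2/n}$. The fraction increases with $z$, and $t^2=o(n)$, so the bound exceeds $(1+\eta/2)t$.

Step 3 and a union bound over the groups complete the proof. ∎

## Appendix D: Proof of Theorem 3

Write $P_\xi$ and $E_\xi$ for probability and expectation given $\xi$. Here $c>0$ may depend on all fixed parameters.

**Lemma 5.** *Fix $x\ge0$ and $\eta>0$. With probability tending to one, $\xi$ has the following property for every $U\subseteq V$ with $|U|\ge p-km$. If $H$ is a uniform $(m-1)$-subset of $U$ and $Y=\|\xi_H\|^2/\log p$, then*

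*(i) $P_\xi(Y\le v_-(x)-\eta)\le p^{-x-c}$;*

*(ii) $P_\xi(Y>\mu+\eta)\le p^{-c}$;*

*(iii) $P_\xi(Y\le v_-(x)+\eta)\ge p^{-x+c}$, provided $x>0$.*

*Proof:* For fixed $\theta>-1$, the law of large numbers gives

$$p^{-1}\sum_{l\notin S^*}e^{-\theta\xi_l^2/2}\to(1+\theta)^{-1/2}$$

in probability. We need only finitely many values of $\theta$. For $\theta\ge0$ the terms lie in $[0,1]$, so adding or removing $O(km)=o(p)$ indices does not affect the limit. Drawing $H$ one element at a time yields, uniformly in $U$,

$$E_\xi\,p^{-\theta Y/2}=p^{-(\mu/2)\log(1+\theta)+o(1)}.\tag{12}$$

For $-1<\theta<0$, the same argument bounds the expectation restricted to $\{H\cap S^*=\emptyset\}$ by the right side of (12). The complementary event has probability at most $km/|U|\le p^{-c}$. Markov's inequality with a small negative $\theta$ proves (ii).

If $\mu=0$, then (i) is trivial and (iii) follows from (ii). So let $\mu>0$, take $0<v<\mu$, and put $\theta=\mu/v-1$. Markov's inequality gives $P_\xi(Y\le v)\le p^{-J(v)+o(1)}$. Choosing $v$ slightly below $v_-(x)$ proves (i).

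For (iii), choose $v$ slightly above $v_-(x)$, and tilt the law of $H$ by $p^{-\theta Y/2}$. Applying Markov's inequality with (12) at parameters slightly above and below $\theta$ shows that, for fixed $h>0$, the event $|Y-v|\le h$ has tilted probability tending to one. Undoing the tilt gives

$$P_\xi(|Y-v|\le h)\ge p^{-J(v)-\theta h/2+o(1)}.$$

Since $J(v)<x$, a small $h$ proves (iii). ∎

Let $G^i(j)$ be the group of $j$ in $\mathcal G^i$, and define

$$a_j=\frac{\xi_j^2}{2\log p},\qquad W_j=\min_{1\le i\le K}\frac{\|\xi_{G^i(j)\setminus\{j\}}\|^2}{\log p}.$$

Then $\min_{i\ge1}\|\xi_{G^i(j)}\|^2=(2a_j+W_j)\log p$.

Apply Theorem 2 with $A>\nu$ to each grouping. For the Lasso step, its threshold corresponds to $a_j=1-\alpha\le\gamma(0)$. Thus, for fixed $x\ge0$ and $\eta>0$, with probability tending to one all $j$ satisfy

$$a_j\ge\gamma(x)+\eta,\quad W_j>v_-(x)-\eta\ \Longrightarrow\ j\in\overline S,\tag{13}$$

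$$a_j\le\gamma(x)-\eta,\quad W_j\le v_-(x)+\eta\ \Longrightarrow\ j\notin\overline S.\tag{14}$$

We work on the events of Lemma 5 for the finitely many parameter values used below. Part (i) and a union bound give

$$P_\xi\big(W_j\le v_-(\nu+x)-\eta\big)\le p^{-x-c}.\tag{15}$$

The groupings are independent given $\xi$. Hence $P_\xi(W_j>v_-(\nu)+\eta)$ is at most $(1-p^{-\nu+c})^K$ if $\nu>0$, and at most $p^{-cK}$ if $\nu=0$. Both bounds are $o(1/p)$. By (14), with probability tending to one,

$$\overline S\subseteq\{j:a_j>\gamma(\nu)-\eta\}.\tag{16}$$

**Part (a).** For fixed $a>0$, the number of $j\notin S^*$ with $a_j>a$ is binomial with mean $p^{1-a+o(1)}$. Together with (16), this proves the upper bound and the case $\gamma(\nu)>1$.

If $\gamma(\nu)+\eta<1$, there are $p^{1-\gamma(\nu)-\eta+o_P(1)}$ indices $j\notin S^*$ with $a_j\ge\gamma(\nu)+\eta$. By (13), (15) with $x=0$, and Markov's inequality, at least half of them survive with probability tending to one. Let $\eta\downarrow0$.

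**Part (b).** Write $\sqrt r=\sqrt{r^*}+2h$. For integers $l$ with $0\le lh\le\sqrt\kappa$, let $x_l=\kappa-l^2h^2$ and

$$S_l=\big\{j\in S^*:\ lh\le|\zeta_j|/\sqrt{2\log p}<(l+1)h\big\}.$$

These finitely many sets cover $S^*$ with probability tending to one, and $E|S_l|\le p^{x_l+o(1)}$. For $j\in S_l$, (5) gives

$$\sqrt{a_j}\ge\sqrt r-(l+1)h\ge\sqrt{\gamma(\nu+x_l)}+h.$$

Take $\eta=h^2$. By (15) and a union bound, all $j\in S_l$ have $W_j>v_-(\nu+x_l)-\eta$ with probability tending to one. They all survive by (13).

**Part (c).** If $\kappa=0$, then $r<\gamma(\nu)$. Any given $j\in S^*$ has $a_j\to r$ in probability, and (16) excludes it.

If $\kappa>0$, continuity provides $0<x<\kappa$ and a small $\eta>0$ with

$$\sqrt r<\sqrt{\kappa-x}+\sqrt{\gamma(\nu+x)-\eta}.$$

The events $\{a_j\le\gamma(\nu+x)-\eta\}$, $j\in S^*$, are independent. By the normal tail estimate, each has probability at least $p^{x-\kappa+c}$. So at least $p^x$ of them occur with probability tending to one.

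Condition on $\xi$. In each grouping, repeatedly reveal the group of one of these indices that is not yet covered. This can be done $\lceil p^x/m\rceil$ times, and each time the partners are uniform in a set of size at least $p-km$.

By Lemma 5(iii), each trial yields $W_j\le v_-(\nu+x)+\eta$ with conditional probability at least $p^{-\nu-x+c}$. There are $p^{\nu+x+o(1)}$ trials, so one succeeds with probability tending to one. By (14), a true variable is lost. ∎

## Appendix E: Proof of Proposition 1

By conditioning on its internal randomness, we may assume that $T$ is a function of $(X,y)$. Put $b=\sqrt{2r\log p/n}$, and choose $0<\eta<\sqrt{\gamma_0}$ with $\sqrt r<\sqrt\kappa+\sqrt{\gamma_0}-2\eta$. With probability tending to one, the following hold.

- Some $j\in S^*$ has $\zeta_j\le-(\sqrt\kappa-\eta)\sqrt{2\log p}$.
- At least $M=p^{1-\gamma_0+c}$ indices $l\notin S^*$ have $\zeta_l\ge(\sqrt{\gamma_0}-\eta)\sqrt{2\log p}$.
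- $\|w\|^2=(1+o(1))n$, and $\|X_j-X_l\|^2=(2+o(1))n$ for all distinct $j,l$.

Replacing such a $j$ by such an $l$ changes the log-likelihood by

$$b\|w\|(\zeta_l-\zeta_j)-\tfrac12b^2\|X_j-X_l\|^2>0.$$

Fix $(X,y)$, and let $\pi$ be the posterior law of the support. Let $\mathcal B$ consist of the $k$-sets $S\subseteq T$ with $|T\setminus S|\le F$ in which some element has at least $M$ replacements that increase $\pi$.

Each $S\in\mathcal B$ has at least $M-F$ such replacements outside $T$. Conversely, a resulting set $S'$ determines the inserted index, which is its only element outside $T$. The removed index lies in $T\setminus S'$ and so has at most $F+1$ possible values. Summing $\pi(S)\le\pi(S')$ over these pairs gives

$$(M-F)\,\pi(\mathcal B)\le F+1.$$

The success probability is therefore at most $(F+1)/(M-F)+o(1)$, which tends to zero. ∎
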